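# Differential Identifiability Without Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differential identifiability limits to $\rho$ the confidence with which an adversary who knows all but one member of a database can name the last. It is normally achieved by adding noise. We ask whether noise is needed. Let databases consist of $n$ distinct individuals from a universe of size $N$, and let $k=\lceil1/\rho\rceil$. We show that there is a public, deterministic, $\rho$-differentially identifiable mechanism that publishes every database together with at most $t=O(k(k+\log N)\log N)$ decoys, provided $N-n\ge t^2$. It answers any number of queries with no privacy budget, each within $t$ times its sensitive range. The proof is an existence proof and gives no efficient algorithm. We also show that no bound depending on $\rho$ alone holds for all $n$ and $N$, and that when records may repeat, deterministic error for the mean does not shrink as the database grows.

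## Categories and Subject Descriptors

K.4.1 [**Public Policy Issues**]: Privacy; G.2.1 [**Discrete Mathematics**]: Combinatorics

## General Terms

Security, Theory

## Keywords

Differential Identifiability; Deterministic Mechanisms; Steiner Systems

## 1. INTRODUCTION

Formal privacy guarantees usually rest on secret coin flips. For differential privacy [7] this is unavoidable: a deterministic mechanism must give the same output on neighboring databases, and so on all databases. Noise has costs. Answers may be false, and a query cannot be repeated freely because the noise averages out.

Lee and Clifton [14] proposed *$\rho$-differential identifiability* as an alternative that policy makers can interpret. An adversary who knows all members of the database but one must not be able to name that member with confidence above $\rho$. They meet this requirement with Laplace noise, and note that multiple answers must share a privacy budget.

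Their definition, however, does not require *every* neighboring database to look like the true one. It only requires enough of them to do so. This suggests a question that has no counterpart for differential privacy: **how accurate can a differentially identifiable mechanism be if it uses no randomness at all?** We show that this is the same as asking how accurate a curator can be who keeps no state and answers unlimited queries (Theorem 1).

Rounding the answer does not work, since an adversary near a rounding boundary can isolate the missing individual. We must partition the databases into small classes so that no database is isolated in its class, whichever of its $n$ members the adversary is missing.

Let databases be $n$-subsets of a universe of size $N$, let $k=\lceil1/\rho\rceil\le N-n+1$, and let $\mathcal S(f)$ be the sensitive range of a query $f$. We prove the following for deterministic mechanisms.

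- **One query.** Every real query can be answered with error $O((k+\log n)\,\mathcal S(f))$. In the worst case over queries, this is optimal up to a constant when $\ln n\le k\le n$ (Theorems 2 and 5).
- **All queries at once.** Every database can be published with at most $t=O(k(k+\log N)\log N)$ decoys, if $N-n\ge t^2$ (Theorem 3). This is our main result.
- **Almost all databases.** Some $t=O((k+\log N)\log N)$ suffices for all but a fraction $t/(N-n)$ of databases, again if $N-n\ge t^2$ (Theorem 4). Every database needs at least $k-1$ decoys.
- **Limits.** When $N$ is very large compared with $N-n$, we find the exact optimum, and it is not bounded by any function of $\rho$ (Theorem 6). When records may repeat, the optimal error for the mean of values in $\{1,\dots,m\}$, $m\ge k$, is $\Theta(k)$ for every $n$ (Theorem 7).

Theorems 2–4 establish that a suitable public table exists. We do not know how to evaluate one efficiently.

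## 2. RELATED WORK

Li et al. [15] place differential identifiability and differential privacy in one framework, indexed by the adversary's possible priors. We use the original form [14], in which everyone not known to be in the database is an equally likely candidate. Recent work on pointwise maximal leakage also bounds posterior beliefs, and sharpens the analysis of Laplace noise for histograms and linear queries [18, 20]. Those mechanisms remain randomized.

Deterministic release has been studied under other definitions. $k$-anonymity [19] generalizes records, but does not protect against an adversary who knows all the other records. Noiseless database privacy [4] uses the adversary's uncertainty about those records in place of noise, and persuasive privacy [5] uses scoring rules. The closest definition to ours is Farokhi's [11]. It bounds the *number* of outputs obtainable by varying one record, and is met by quantization. Differential identifiability instead requires that *each* such output arise in many ways, which quantization does not ensure.

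Another line of work reduces the number of random bits used by differential privacy, by means of partitions of the answer space with little local overlap [6, 12]. Our proof for one query uses overlapping bins in a similar spirit. Inserting random false records is an old technique [16].

The closest construction comes from design theory. A Steiner system $S(n,n+k-1,N)$ is a collection of $(n+k-1)$-subsets of an $N$-set such that each $n$-subset lies in exactly one of them. It gives a mechanism with $k-1$ decoys. Keevash [13] proved that these systems exist when the necessary divisibility conditions hold and $N$ is sufficiently large in terms of $n$ and $k$. Our theorem uses more decoys, but needs no divisibility and allows $n$ to be a constant fraction of $N$.

Our classes are hypergraphs of large *minimum positive codegree* [2]. The proof combines random coverings [10], the local lemma [8], Beck's idea of confining failures to small components [3], and absorption [17].

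## 3. PRELIMINARIES

We fix notation, recall the adversary, and restate the privacy requirement in combinatorial form.

### 3.1 Notation

Except in Section 4.4, a database is an $n$-element subset of the universe $U$, with $1\le n<N$. Table 1 lists our symbols.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $N$, $n$ | Sizes of the universe and of a database |
| $a=N-n$ | Number of non-members |
| $k=\lceil1/\rho\rceil$ | Number of candidates required, for $0<\rho<1$ |
| $\langle B\rangle$ | All databases contained in $B\subseteq U$ |
| $d(D,E)$ | Size of $D\setminus E$ |

### 3.2 Problem Statement

A mechanism is *truthful* if its output on $D$ is a set $R$ with $D\subseteq R\subseteq U$. The elements of $R\setminus D$ are *decoys*. We seek a deterministic, truthful, $\rho$-differentially identifiable mechanism with few decoys. Our lower bounds also cover mechanisms with other kinds of output.

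### 3.3 Adversary Model

The adversary knows the mechanism and a set $D'$ of $n-1$ members. The possible worlds are
$$\Psi(D')=\{D'\cup\{i\}: i\in U\setminus D'\},$$
and they are equally likely. We call such a set a *line*. Each line has $a+1$ databases, and each database is on $n$ lines. By Bayes' rule, the definition of [14] reads as follows.

DEFINITION 1 ($\rho$-DIFFERENTIAL IDENTIFIABILITY). *A mechanism $\mathcal M$ is $\rho$-differentially identifiable ($\rho$-DI) if for every line $\Psi$, every $D\in\Psi$ and every measurable set $T$ of outputs,*
$$\Pr[\mathcal M(D)\in T]\le\rho\sum_{E\in\Psi}\Pr[\mathcal M(E)\in T].\tag{1}$$

This forces $k\le a+1$, which we assume throughout. Constant mechanisms are then $\rho$-DI.

### 3.4 Sensitive Range

The sensitive range $\mathcal S(f)$ is the largest value of $\|f(D)-f(E)\|$ for $D,E$ on a common line. Thus $\|f(D)-f(E)\|\le\mathcal S(f)\,d(D,E)$ for all $D,E$.

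DEFINITION 2 (WIDTH). *The classes of a deterministic mechanism are the preimages of its outputs. Its width is the largest distance between two databases in one class.*

Width measures accuracy on all queries together. If the width is $w$, evaluating $f$ on a fixed representative of the class gives error at most $w\,\mathcal S(f)$ for every $f$. Conversely, if $D,E$ share a class and $d(D,E)=w$, any estimate of the count $|\,\cdot\cap D|$ errs by at least $w/2$ on one of them. A truthful mechanism with at most $t$ decoys has width at most $t$.

### 3.5 Disclosure Risk

DEFINITION 3 (THICKNESS). *A family of databases is $k$-thick if every line that meets it contains at least $k$ of its members.*

By (1), **a deterministic mechanism is $\rho$-DI exactly when all its classes are $k$-thick.** We use two facts repeatedly:

- A union of $k$-thick families is $k$-thick.
- If $|B|=n+t$, every line meeting $\langle B\rangle$ contains exactly $t+1$ of its members.

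For comparison, a *randomized* mechanism can meet (1) by adding $k-1$ uniformly chosen non-members. Its output $R$ is equally likely under all databases in the $k$-thick family $\langle R\rangle$. But these families overlap, and two independent outputs usually intersect in exactly $D$ when $a$ is large.

We remove such overlaps with the following tool.

LOCAL LEMMA ([8]; see [1]). *Consider finitely many events determined by independent random variables. Suppose each has probability at most $p$ and shares variables with at most $\Delta$ of the events, itself included. If $ep\Delta\le1$, then with positive probability none of them occurs.*

We also use a standard tail bound. If $X$ is a sum of independent indicators with mean at least $\mu$, then
$$\Pr[X<k]\le e^{k-1}\,\mathbb E[e^{-X}]\le e^{k-1-0.63\mu}.\tag{2}$$

## 4. IDENTIFIABILITY WITHOUT NOISE

We first show that determinism is what it takes to do without a privacy budget.

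DEFINITION 4 (BUDGET-FREE). *A set of mechanisms is budget-free if, for every finite list of its members (repeats allowed), running them independently and releasing all the outputs is $\rho$-DI.*

THEOREM 1. *Call two databases equivalent if every mechanism in a given set has the same output distribution on both. The set is budget-free if and only if every equivalence class is $k$-thick.*

PROOF. The joint distribution of the outputs depends only on the class. If the classes are $k$-thick, the sum in (1) has at least $k$ terms equal to the left side, so (1) holds.

Conversely, suppose the class of $D$ meets a line $\Psi\ni D$ in $j<k$ databases. For each of the remaining databases $E\in\Psi$, choose a mechanism and an output event whose probabilities under $D$ and $E$ differ. Let $\eta>0$ be the least of these differences. Run each chosen mechanism $r$ times. Let $T$ be the event that every empirical frequency is within $\eta/2$ of its probability under $D$. As $r\to\infty$, the probability of $T$ tends to 1 on the $j$ equivalent databases and to 0 on the rest of $\Psi$. Then (1) gives $1\le\rho j$, contradicting $j<\lceil1/\rho\rceil$. □

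Budget-free sets are therefore exactly the post-processings of one deterministic $\rho$-DI mechanism. Our upper bounds allow unlimited queries to the published output. By the triangle inequality, our lower bounds on error also apply to the expected error of any budget-free set.

### 4.1 Achieving Identifiability for One Query

Overlapping families can be made disjoint if their thickness is large compared with their overlap.

LEMMA 1 (SHARING). *Let $(A_j)$ be a finite collection of families of databases. Let $L,\mu$ be positive integers with $\mu\ge4(k+\ln(nL))$. Call a database light if it lies in at most $L$ of the families. Suppose that every line meeting $A_j$ contains at least $L\mu$ light members of $A_j$, for every $j$. Then $\bigcup_jA_j$ can be partitioned into $k$-thick, possibly empty, sets $P_j\subseteq A_j$.*

PROOF. Assign each database independently to a uniformly chosen family containing it. For each pair $(j,\Psi)$ with $\Psi\cap A_j\neq\emptyset$, designate $L\mu$ light members of $\Psi\cap A_j$. The bad event for this pair is that fewer than $k$ of them are assigned to $A_j$. Each is assigned there with probability at least $1/L$, so (2) gives $p\le e^{k-1-0.63\mu}$.

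A light database is designated for at most $nL$ pairs, so $\Delta\le nL^2\mu$. Since $k\ge2$, we have $k+2\ln(nL)\le\mu/2-2$. Also $\ln\mu\le2+\mu/e^3$. Hence
$$\ln(ep\Delta)\le k+2\ln(nL)+\ln\mu-0.63\mu\le(0.5+0.05-0.63)\mu<0.$$
By the local lemma, some assignment avoids every bad event. Let $P_j$ consist of the databases it assigns to $A_j$. □

Now let $f$ be a real query with $S=\mathcal S(f)>0$; if $S=0$, then $f$ is constant. Put $\mu_0=\lceil4(k+\ln 2n)\rceil$ and $t=2\mu_0-1$. If $a<t$, the constant answer $f(D_0)$, for any fixed $D_0$, has error at most $tS$. So assume $a\ge t$.

For each integer $j$, let $A_j$ be the union of $\langle B\rangle$ over all $(n+t)$-sets $B$ that contain a database with $f$-value in $[2jtS,(2j+2)tS)$. These families cover all databases, and each is $2\mu_0$-thick. Two databases in $\langle B\rangle$ are within distance $t$, so
$$f(A_j)\subseteq\big[(2j-1)tS,\ (2j+3)tS\big).$$
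Every database therefore lies in at most two families. Apply Lemma 1 with $L=2$ and $\mu=\mu_0$, and answer $(2j+1)tS$ on $P_j$. The error is at most $2tS$. We have proved:

THEOREM 2. *Every real query $f$ has a deterministic $\rho$-DI answer whose error on every database is at most $4\lceil4(k+\ln2n)\rceil\,\mathcal S(f)$.*

### 4.2 Achieving Identifiability for All Queries

Call an $(n+t)$-subset of $U$ a *block*. We would like to cover all databases with blocks and apply Lemma 1. The lemma needs an overlap below $t/k$, but the standard random covering [10] has overlap about $\ln\binom{n+t}{t}$, which is far too large. We therefore use many fewer blocks, leave some databases uncovered, and repair those separately.

Fix $\kappa\in\{1,k\}$ and set
$$\ell=\lceil\ln N\rceil,\quad \mu=4k+8\ell,\quad s=68\ell\mu,\quad \lambda=34\kappa\ell,\quad L=4\lambda,$$
$$t=4\kappa s=2L\mu=1088\,\kappa\,\ell\,(k+2\ell).\tag{3}$$
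Assume $a\ge t^2$. Then $st\le a/2$ and $L\le N$. In particular $\mu\ge4(k+\ln(nL))$, as Lemma 1 requires.

Given a collection of blocks, call a database *uncovered* if it lies in none of them, and *heavy* if it lies in more than $L$. Let $G$ be the graph joining distinct databases at distance at most $2\kappa-1$. Every line is a clique of $G$.

LEMMA 2 (ALMOST COVERING). *There is a collection $\mathcal B$ of blocks such that*

1. *every component of the subgraph of $G$ induced by the uncovered databases has fewer than $s$ members, and*
2. *every line has fewer than $s$ heavy databases.*

PROOF. Select each block independently with probability $q=\lambda/\binom at$. This is at most 1 because $\binom at\ge a\ge\lambda$. We use two kinds of bad event.

*First kind: all members of a connected $s$-set $K$ of $G$ are uncovered.* Let $D\in K$. A uniformly random block containing $D$ contains a given other database with probability at most $t/a$. Since $st\le a/2$, at least half of the $\binom at$ blocks containing $D$ contain no other member of $K$. The event therefore requires at least $\frac s2\binom at$ distinct blocks to be unselected. Its probability is at most $e^{-\lambda s/2}$.

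*Second kind: all members of an $s$-subset $K$ of a line are heavy.* Write $K=\{D'\cup\{y\}:y\in Y\}$. Let $j_B$ be the number of members of $K$ contained in the block $B$, and let $Z$ be the sum of $j_B$ over the selected blocks. Counting pairs $(B,J)$ with $\emptyset\ne J\subseteq Y$ and $D'\cup J\subseteq B$ gives
$$\sum_B(2^{j_B}-1)=\sum_{j=1}^s\binom sj\binom{a+1-j}{t+1-j}\le\binom at\sum_{j=1}^ss^j\Big(\frac ta\Big)^{j-1}\le2s\binom at.$$
Consequently
$$\mathbb E[2^Z]=\prod_B\big(1+q(2^{j_B}-1)\big)\le e^{2\lambda s}.$$
The event implies $Z>4\lambda s$. By Markov's inequality its probability is at most $e^{(2-4\ln2)\lambda s}\le e^{-\lambda s/2}$.

So both kinds have probability at most $p=N^{-17\kappa s}$.

*Dependence.* At most $(1+na)^r\le N^{2r}$ databases lie within distance $r$ of a given one. Hence $G$ has maximum degree at most $N^{4\kappa}$. A connected $s$-set containing a given vertex is traced by a walk of length $2(s-1)$ from that vertex, so there are at most $N^{8\kappa s}$ such sets.

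Each bad event is indexed by a connected $s$-set, and each such set indexes at most two events. The event depends only on blocks containing a member of its set. If the events for $K$ and $K'$ share a block, then some member of $K'$ is within distance $t$ of some member of $K$. Thus
$$\Delta\le2s\cdot N^{2t}\cdot N^{8\kappa s}=2sN^{16\kappa s}.$$
It follows that $ep\Delta\le2esN^{-\kappa s}\le1$, so some selection avoids all bad events. A component with at least $s$ members contains a connected $s$-set, so this selection has both properties. □

Take $\kappa=k$, and fix $\mathcal B$ as in Lemma 2. We build the mechanism in two steps.

*Step 1: absorb the uncovered databases.* Extend each uncovered $D$ arbitrarily to a set $D^+$ of size $n+k-1$. For each component $K$ of uncovered databases, define
$$Q_K=\bigcup_{D\in K}\langle D^+\rangle,\qquad R_K=\bigcup_{D\in K}D^+.$$
The family $Q_K$ is $k$-thick and contains $K$, and all its members are subsets of $R_K$. List $K$ so that each member after the first is adjacent in $G$ to an earlier one. Each such member contributes at most $2k-1$ new individuals, and each extension contributes at most $k-1$. Therefore
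$$|R_K|\le n+3ks\le n+t.$$

No line meets two different families $Q_K$ and $Q_{K'}$. If one did, some members of $K$ and $K'$ would be within distance $(k-1)+1+(k-1)=2k-1$, and so would be in the same component. In particular, these families are disjoint.

Let $Q=\bigcup_KQ_K$. A line meets each $\langle D^+\rangle$ in at most $k$ databases, and each component has fewer than $s$ members. So **every line has fewer than $ks$ members in $Q$.**

*Step 2: share the rest.* For $B\in\mathcal B$, let $A_B=\langle B\rangle\setminus Q$. Since $Q$ contains every uncovered database, the union of the $A_B$ is exactly the complement of $Q$.

A line meeting $A_B$ has $t+1$ members in $\langle B\rangle$. Fewer than $ks$ of these are in $Q$, and fewer than $s$ are heavy. The number of light members of $A_B$ on the line is thus at least
$$t-(k+1)s\ge2ks=L\mu.$$
Lemma 1 partitions the complement of $Q$ into $k$-thick sets $P_B\subseteq\langle B\rangle$.

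Output $R_K$ on $Q_K$ and $B$ on $P_B$. Each class is a union of $k$-thick sets, and each output contains the database and has size at most $n+t$. This proves our main result.

THEOREM 3. *Let $\ell=\lceil\ln N\rceil$ and $t=1088\,k\ell(k+2\ell)$, and suppose $N-n\ge t^2$. There is a deterministic, truthful, $\rho$-DI mechanism with at most $t$ decoys on every database. Its output determines every query $f$ to within $t\,\mathcal S(f)$.*

If $N-n<t^2$, the constant output $U$ has fewer than $t^2$ decoys. So a number of decoys polynomial in $k$ and $\log N$ suffices for all feasible parameters.

Lee and Clifton also discuss adversaries who know a few non-members. To withstand one who can exclude any $j$ non-members, apply the theorem with $k+j$ in place of $k$.

The repair in Step 1 costs a factor of $k$. We can save this factor by giving the uninformative answer $U$ on a few databases.

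THEOREM 4. *Let $\ell=\lceil\ln N\rceil$ and $t=1088\,\ell(k+2\ell)$, and suppose $N-n\ge t^2$. There is a deterministic, truthful, $\rho$-DI mechanism with at most $t$ decoys on all but a fraction $t/(N-n)$ of the databases.*

PROOF. Use (3) with $\kappa=1$, so that $t=4s$. Take $\mathcal B$ from Lemma 2.

We first find a family $V$ with between $k$ and $3\mu$ members on every line. Include each database independently with probability $\mu/(a+1)$. The count $X$ on a line has mean $\mu$. We have $\Pr[X<k]\le N^{-5}$ by (2), and $\Pr[X>3\mu]\le e^{\mu}2^{-3\mu}\le N^{-5}$. A line shares databases with at most $n(a+1)\le N^2$ lines, so the local lemma gives $V$.

Let $Q$ consist of $V$ and the uncovered databases. Lines are cliques of $G$, so each has fewer than $s$ uncovered members. Since $3\mu\le s$, every line has between $k$ and $2s$ members in $Q$. Thus $Q$ is $k$-thick. Averaging over lines shows that it contains at most a fraction $2s/(a+1)\le t/a$ of all databases.

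For $B\in\mathcal B$, let $A_B=\langle B\rangle\setminus Q$. Members of $\langle B\rangle$ are covered, so only those in $V$ are removed. A line meeting $A_B$ therefore has at least $t-3\mu-s\ge2s=L\mu$ light members of $A_B$. Apply Lemma 1, and output $B$ on $P_B$ and $U$ on $Q$. □

### 4.3 Tightness

THEOREM 5. *Let $\mathcal M$ be deterministic and $\rho$-DI.*

1. *For any $X\subseteq U$ of size $\min(n,k-1)$, every estimate of $|D\cap X|$ computed from $\mathcal M(D)$ has error at least $|X|/2$ on some database.*
2. *If $\mathcal M$ is truthful, it has at least $k-1$ decoys on every database.*

*A deterministic, truthful, $\rho$-DI mechanism with exactly $k-1$ decoys on every database exists if and only if a Steiner system $S(n,n+k-1,N)$ exists.*

PROOF. (1) In the class of a database containing $X$, choose $E$ with $|E\cap X|$ minimal. Suppose $x\in E\cap X$. The class has at least $k$ members on the line $\Psi(E\setminus\{x\})$. As $|X|<k$, one of them replaces $x$ by an individual outside $X$, contradicting minimality. So the count takes both values $0$ and $|X|$ on one class.

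(2) Each output $R$ contains at least $k$ databases from one line, so $|R|\ge n+k-1$.

If equality holds for $R$, then whenever its class meets a line, it includes all $k$ members of $\langle R\rangle$ on that line. Since $\langle R\rangle$ is connected by single swaps, the class is all of $\langle R\rangle$. If equality holds for every output, the outputs therefore form a Steiner system. Conversely, given a Steiner system, output the set containing $D$. □

Theorem 2 is thus optimal up to a constant when $\ln n\le k\le n$, and the number of decoys in Theorem 4 is optimal up to a factor $O(\log^2N)$.

One might hope that the logarithms can be removed, so that determinism costs only a constant factor. This is false in general. We use the canonical Ramsey theorem.

ERDŐS–RADO THEOREM [9]. *For each $a$ there is $N_0(a)$ with the following property. For any $N\ge N_0(a)$ and any equivalence relation on the $a$-subsets of $\{1,\dots,N\}$, there are a $2a$-set $W$ and $I\subseteq\{1,\dots,a\}$ such that two $a$-subsets of $W$ are equivalent exactly when their $i$-th smallest elements agree for all $i\in I$.*

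THEOREM 6. *If $a=N-n$ and $N\ge N_0(a)$, the least width of a deterministic $\rho$-DI mechanism is exactly*
$$a+1-\Big\lfloor\frac{a+1}k\Big\rfloor.$$
*In particular, for every fixed $\rho$, the least width is unbounded over the pairs $(n,N)$.*

PROOF. Take $U=\{1,\dots,N\}$ and $c=\lfloor(a+1)/k\rfloor$. Describe each database by the sorted list of its $a$ non-members.

Consider a line with candidates $z_1<\dots<z_{a+1}$. Its $j$-th database has every candidate except $z_j$ as a non-member. For $j<j'$, the lists of the $j$-th and $j'$-th databases differ exactly in positions $j,\dots,j'-1$. So revealing the entries at a set $I$ of positions cuts the line into $|I|+1$ consecutive groups, with one cut after each $i\in I$.

For the upper bound, take $I=\{k,2k,\dots,(c-1)k\}$. Every group has at least $k$ members. Publishing $U$ without these $c-1$ non-members is therefore truthful and $\rho$-DI, with $a+1-c$ decoys.

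For the lower bound, apply the Erdős–Rado theorem to the relation "gives the same output" on sets of non-members. A line whose $a+1$ candidates lie in $W$ is cut into $|I|+1$ groups. Each has at least $k$ members, so $|I|\le c-1$.

Write $W=\{w_1<\dots<w_{2a}\}$. Consider the list whose $i$-th entry is $w_{2i-1}$, and the list obtained from it by changing that entry to $w_{2i}$ for every $i\notin I$. They give the same output, and their databases are at distance $a-|I|\ge a+1-c$. □

This separation from randomized mechanisms uses databases that contain almost the whole universe. It gives no lower bound when, for example, $N=2n$.

### 4.4 Repeated Values

The experiments in [14] use a second reading of the model. A database is a multiset of $n$ values from $\{1,\dots,m\}$, and the $m$ possible worlds add any one value to $D'$. Definitions 1, 3 and 4 and Theorem 1 carry over with these lines. Accurate deterministic release does not.

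THEOREM 7. *In the multiset model with $m\ge k$, every deterministic $\rho$-DI estimate of the mean has worst-case error at least $(k-1)/2$, for every $n$. Error at most $k-1$ is achievable.*

PROOF. In the class of the all-ones database, choose $E$ with the fewest records below $k$. Suppose it has such a record. The class has at least $k$ members on the line obtained by removing that record, so one of them replaces it by a value of at least $k$. This contradicts minimality. The class therefore contains a database of mean 1 and a database of mean at least $k$.

For the upper bound, divide $\{1,\dots,m\}$ into intervals of between $k$ and $2k-1$ values. Replace each record by the midpoint of its interval and report the mean. Replacing a record by another value in its interval leaves the output unchanged, so the classes are $k$-thick. Each record moves by at most $k-1$. □

For fixed $m$ and $\rho>1/m$, Laplace noise gives expected error $O(1/n)$ for the mean [14]. In this model randomness is essential for the error to vanish.

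## 5. EXAMPLE

We revisit the small example of [14], where $U=\{1,\dots,10\}$, $n=3$, $\rho=1/3$, and the adversary knows $D'=\{1,3\}$. Table 2 compares two deterministic releases.

**Table 2: Responses in the eight possible worlds**

| Missing individual | 2 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| Sum, rounded down to a multiple of 7 | 0 | 7 | 7 | 7 | 7 | 7 | 7 | 14 |
| Third smallest non-member | 6 | 6 | 6 | 5 | 5 | 5 | 5 | 5 |

The rounded sum identifies individuals 2 and 10 with certainty. The second release is the mechanism from Theorem 6. It leaves the adversary with confidence $1/3$ or $1/5$, however often it is repeated.

Next take the size of the Adult database, $n=48{,}842$, and the HIPAA-inspired level $\rho=0.015$ from [14], so that $k=67$. With distinct individuals, Theorem 2 answers any real query within $1256\,\mathcal S(f)$. For mean hours per week, where $\mathcal S(f)\le98/48842$, this is about 2.5 hours. Under the multiset reading with $m=99$, Theorem 7 forces a worst-case error of at least 33 hours.

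The constants in Theorems 3 and 4 are too large for those results to be useful at this scale. Their content is asymptotic.

## 6. CONCLUSION

For databases of distinct individuals, differential identifiability needs neither noise nor a privacy budget. At any fixed $\rho$, one public function can publish every database with polylogarithmically many decoys. When values may repeat, deterministic release cannot even estimate the mean with vanishing worst-case error.

These results also show how much the guarantee depends on its adversary. One who knows no members at all, and sees $n+t$ names, can pick one at random and be right with probability $n/(n+t)$. Theorem 3 describes what the definition permits, and should not be read as a recommendation to publish.

Two problems remain open. The first is to close the gap between $k-1$ and $O(k(k+\log N)\log N)$ when $N\ge2n$. The second is to achieve comparable accuracy in polynomial time.
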